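# Heavy-Tailed Private Counters for Sequential Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sequential cost-sharing game, $n$ players arrive one at a time, and each joins whichever of her at most $f$ available sets looks cheapest according to public usage counters. With exact counters, the total cost can be $n$ times the optimum even for $f=2$. Blum, Morgenstern, Sharma and Smith found one game in which a differentially private counter does better. We ask whether a single private counter can work for all games.

We give an $\epsilon$-differentially private counter, for $\epsilon\le1$, under which the expected cost of greedy play is $O(f\log n/\epsilon)$ times the optimum in every game with economies of scale. The counter sees only past choices. It exaggerates each count by a factor $t$ with probability about $1/t$, and we show that a tail this heavy is necessary.

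We also prove lower bounds for all purely private announcements, when there are at least $fn$ sets and $f,1/\epsilon\le n^{1/100}$. Our ratio is optimal up to a constant if the arrival order is adaptive. If the order is fixed in advance, it is optimal up to a factor $O(\log^3 f)$, and so is tight for constant $f$.

## 1 Introduction

When players share the cost of what they build, an accurate report of the current state can lock them into a bad outcome. A facility that would be cheap for a thousand users is expensive for the first, and a truthful counter keeps showing that it has none.

Blum, Morgenstern, Sharma and Smith [3], who introduced sequential games with private public counters, noticed that noise can break this deadlock. They showed that greedy play with perfect counters has competitive ratio $n$ in cost-sharing games. They then gave one game, and a counter built for it, in which private information does better [3, Appendix A.3].

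We ask how far this phenomenon goes. *Is there one private counter, chosen without knowledge of the game, under which greedy players do well in every cost-sharing game? If so, what is the best ratio that private announcements can achieve?*

### 1.1 Game Model

There are $m$ sets and $n\ge2$ players. Each player picks one set from a private list of at most $f$ sets. Set $r$ costs $C_r(x)>0$ if $x\ge1$ players pick it, and $C_r(0)=0$. Its users each pay the share $\phi_r(x)=C_r(x)/x$.

We assume *economies of scale*: on $[1,\infty)$, $C_r$ is nondecreasing and $\phi_r$ is nonincreasing. The games of [3] have *fixed costs*, meaning that $C_r$ is constant on $[1,\infty)$. The social cost is the sum of the costs of all sets, and $OPT$ is its minimum over feasible assignments. We write $x_{i,r}$ for the number of players who picked $r$ before step $i$.

**Illustrative Example.** Each player has a personal set of cost $1$, and all have access to a public set of cost $c$, where $1<c\ll n$. Under any counter with additive error below $c-1$, nobody opens the public set.

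Suppose instead that each count is inflated by a factor $t$ with probability $1/t$. Then roughly one player in $c$ tries the public set, so its first user arrives after $O(c)$ has been wasted. The same noise sometimes lures a player to a set that is $c$ times too expensive. But this happens with probability about $1/c$, so each such option costs her only a constant factor in expectation.

### 1.2 Information Model

Before step $i$, a mechanism announces a vector $y_i\in[0,\infty)^m$. It depends on the earlier choices and on the mechanism's coins. As in [3], the mechanism sees neither the lists nor the costs. *Perfect counters* announce $y_{i,r}=x_{i,r}$.

### 1.3 Players' Behavior

Players are greedy. The player at step $i$ picks the set in her list that minimizes $\phi_r(y_{i,r}+1)$, breaking ties by index.

The arrival order is *fixed* if it is chosen before play begins. It is *adaptive* if an adversary selects each next player after seeing the earlier announcements. The game itself is chosen in advance in both cases. The *competitive ratio* of a mechanism is the supremum, over games and orders, of $\mathbb E[\text{social cost}]/OPT$.

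### 1.4 Statement of Main Results

Throughout, $0<\epsilon\le1$ and $\log$ has base $2$.

One $\epsilon$-differentially private counter has competitive ratio $O(f\log n/\epsilon)$ for all games with economies of scale, under either kind of order (Theorem 2). It does not need to know $f$, and its ratio does not depend on $m$.

No counter that is accurate in the usual sense can do this. With $f=2$ and $m>n$, deterministic mechanisms have ratio at least $n$. Counters whose additive error is at most $\beta$ with probability $1/2$ have ratio $\Omega(n/(\beta+1))$. To achieve ratio $\rho$, a mechanism must sometimes announce $t$ users for an unused set with probability $\Omega(1/(\rho t))$, for every $1\le t<n/(4\rho)$ (Theorem 1).

Our other lower bounds apply to all $\epsilon$-differentially private announcements, however inaccurate. They assume $m\ge fn$, $2\le f\le n^{1/100}$ and $\epsilon\ge n^{-1/100}$.

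- For adaptive order, the optimal ratio is $\Theta(f\log n/\epsilon)$ (Theorem 3).
- For fixed order, the ratio is $\Omega\big(\frac f\epsilon(1+\log n/\log^3f)\big)$, even with unit costs (Theorem 4). For constant $f$, the optimal ratio is therefore $\Theta(\log n/\epsilon)$.

Without privacy, ratio $6f$ is achievable for fixed costs (Observation 1). So the factor $\log n/\epsilon$ is the price of privacy.

### 1.5 Related Work

Beyond the example in [3], we know of no guarantee for greedy cost sharing with private counters. Paes Leme, Syrgkanis and Tardos [13] obtain ratio $O(\log n)$ for subgame-perfect play, where all lists are common knowledge. Balcan, Blum and Mansour [1] steer players by advertising a good solution that the designer already knows.

With fixed costs, the underlying problem is online set cover with frequency $f$. Choosing a set with probability inversely proportional to its cost is Pitt's rule [14]; see [11] for $f$-competitive online covering. Our Lemma 3 adapts the analysis of that rule. In the posted-price framework of [5], Bender et al. [2] give $f$-competitive prices for set cover. Their scheme is not private, and it must learn each request as well as the choice made. Gupta et al. [9] give private approximations for vertex cover and set cover, with ratio $O(1/\epsilon)$ for the former. Their algorithms are offline and see the whole input.

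The private part of our counter is the sparse vector technique with restarts, as in [7]. The counter of [3] also raises flags by this technique.

Logarithmic and polylogarithmic lower bounds under continual observation are known for counting [6, 10], threshold monitoring [4] and online learning [12, 15]. Our mechanisms are harder to constrain. They may raise false alarms at a constant rate, they may withdraw an alarm, and errors matter only when a relevant player arrives. Theorem 3 builds on the packing argument of [6]. For constant $f$, Theorem 4 is closest in spirit to the mistake bound of Li, Wang and Ye [12]. Its proof compares an insertion before a test with one after it, as Sanyal [15] also does.

## 2 Privacy-preserving public counters

We use the definitions of [3], with $\delta=0$. A *strategy* for step $i$ maps $y_1,\dots,y_i$ to a set.

**Definition 1.** A mechanism is *$\epsilon$-private* if, for every strategy profile, changing one strategy changes the probability of any event about $(y_1,\dots,y_n)$ by a factor of at most $e^\epsilon$.

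**Definition 2.** A mechanism is *$(\alpha,\beta,\gamma)$-accurate* if, with probability at least $1-\gamma$, every $y_{i,r}$ lies in $[x_{i,r}/\alpha-\beta,\ \alpha x_{i,r}+\beta]$.

Our counter keeps a private underestimate of each count and multiplies it by fresh heavy-tailed noise. Let $\Delta=\lceil40\ln n/\epsilon\rceil$.

> **Algorithm 1 (ZipfSum).** Each set $r$ has a flag count $F_r$, initially $0$, and a threshold $3\Delta+\mathsf{Lap}(4/\epsilon)$. At step $i$:
>
> 1. For each $r$, let $w_{i,r}=\min\{n,1+\Delta F_r\}$ and draw $U_{i,r}$ uniformly from $(0,1]$. Announce
> $$y_{i,r}=\min\{n,\ w_{i,r}/U_{i,r}\}-1 .$$
> 2. Observe the player's choice.
> 3. For each $r$, add fresh $\mathsf{Lap}(8/\epsilon)$ noise to the number of times $r$ has been chosen since its last flag (or since the start). If the result reaches the threshold, increment $F_r$ and draw a new threshold.

Call $r$ *good* if all of its Laplace variables, drawn in advance, have absolute value at most $\Delta$. The next two lemmas are proved in Appendix A.

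**Lemma 1.** ZipfSum is $\epsilon$-private.

**Lemma 2.** Each set is good with probability at least $1-2n^{-4}$. If $r$ is good, then for all $i$,
$$1+\Delta\lfloor x_{i,r}/5\Delta\rfloor\le w_{i,r}\le1+x_{i,r}.$$

For a good set, then, $y_{i,r}\ge x_{i,r}/5-\Delta$ always, and $y_{i,r}+1>t(x_{i,r}+1)$ with probability at most $1/t$.

## 3 Cost Sharing

### 3.1 Deterministic and accurate counters

We first explain why the heavy tail is needed. These bounds do not use privacy.

**Theorem 1.** Let $m\ge n+1$, and consider fixed costs, fixed order and $f=2$.

(a) Every deterministic mechanism has ratio at least $n$.

(b) Every $(\alpha,\beta,\gamma)$-accurate mechanism has ratio at least $(1-\gamma)n/(\beta+2)$.

(c) Suppose a mechanism has ratio at most $\rho$, and let $t>0$ satisfy $2\rho(t+1)<n$. Then for some game, step $i$ and set $s$,
$$\Pr[x_{i,s}=0\text{ and }y_{i,s}\ge t]\ge\frac1{6\rho(t+1)}.$$

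*Proof.* For (a), take $n+1$ sets of cost $1$. At each step $i$, let $r_i$ be the unchosen set that a greedy player would rank first, and report $r_i$ to the mechanism. One set $s$ remains at the end. With lists $\{r_i,s\}$, greedy play costs $n$ and $OPT=1$.

For (b) and (c), use the example of Section 1.1 with a public set $s$ of cost $t+1$. A player picks $s$ only if $y_{i,s}\ge t$. In (b), take $t=\beta+1$. With probability at least $1-\gamma$, nobody ever picks $s$.

In (c), let $N=\lfloor2\rho(t+1)\rfloor+1\le n$. One of the first $N$ players must pick $s$ with probability more than $1/2$, since otherwise the expected cost is at least $N/2>\rho\,OPT$. So one of them is the first to pick $s$ with probability more than $1/(2N)\ge1/(6\rho(t+1))$. ∎

### 3.2 Heavy-tailed counters and the greedy strategy

**Theorem 2.** In every game with economies of scale and lists of size at most $f$, under fixed or adaptive order, greedy play with ZipfSum has expected cost $O(f\log n/\epsilon)\cdot OPT$.

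We compare both the true cost and $OPT$ with the prices that players *perceive*. Consider one step, with list $A$ and weights $w_r\in[1,n]$. The perceived price of $r$ is $p_r=\phi_r(\min\{n,w_r/U_r\})$. Let $\theta=\min_{r\in A}p_r$, and let $a$ be the chosen set.

**Lemma 3.** For every $r\in A$ and $k\in[1,n]$:

(i) $\phi_r(w_r)\Pr[a=r]\le2\,\mathbb E\theta$.

(ii) $\mathbb E\theta\le\dfrac{C_r(k)}{w_r}\Pr[a=r]+\dfrac{C_r(k)}k$.

*Proof.* Condition on the least perceived price $\theta'$ among the other sets of $A$, taking $\theta'=\infty$ if there are none.

(i) Let $\pi=\phi_r(w_r)$. Since $C_r$ is nondecreasing, $p_r\ge\pi U_r$. Thus $a=r$ requires $\pi U_r\le\theta'$, which gives $\pi\Pr[a=r]\le\min\{\pi,\theta'\}$. Also $\theta\ge U_r\min\{\pi,\theta'\}$, and $\mathbb EU_r=1/2$.

(ii) Let $c=C_r(k)$. Economies of scale give $\phi_r(t)\le c\max\{1/t,1/k\}$ for all $t\ge1$. Hence $p_r\le\max\{cU_r/w_r,\ c/k\}$. If $\theta'\le c/k$, then $\theta\le c/k$ and we are done. Otherwise $r$ is strictly cheapest whenever $cU_r/w_r<\theta'$. Therefore
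$$\frac c{w_r}\Pr[a=r]\ge\min\Big\{\frac c{w_r},\theta'\Big\}\ge\theta-\frac ck.\qquad∎$$

*Proof of Theorem 2.* Fix an optimal assignment. It puts $k_s$ players on set $s$, at cost $c_s=C_s(k_s)$. Let $s_i$ be the optimal set of the player who arrives at step $i$, let $a_i$ be her choice, and let $\theta_i$ be her perceived price.

Condition on all Laplace variables, and first suppose that every set appearing in a list is good. Since $C_r(x)\ge x\phi_r(x+1)$, choosing $r$ at step $i$ raises the social cost by at most
$$\phi_r(x_{i,r}+1)\le\phi_r(w_{i,r}).$$
Given the past, the arriving player and the weights are determined, while the $U_{i,r}$ are fresh. Summing Lemma 3(i) over her list bounds the expected increase by $2f\,\mathbb E\theta_i$. Lemma 3(ii), applied to $s_i$ with $k=k_{s_i}$, then gives
$$\mathbb E[\text{cost}]\le2f\ \mathbb E\sum_i\Big(\frac{c_{s_i}}{w_{i,s_i}}\mathbf 1[a_i=s_i]+\frac{c_{s_i}}{k_{s_i}}\Big).$$

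The second terms sum to $OPT$. For the first terms, note that a set has a different true count each time it is chosen. By Lemma 2, set $s$ contributes at most
$$c_s\sum_{x=0}^{n-1}\frac1{1+\Delta\lfloor x/5\Delta\rfloor}\le c_s\,(5\Delta+5+5\ln n).$$
So the conditional expected cost is at most $2f(5\Delta+6+5\ln n)\,OPT$.

Some listed set fails to be good with probability at most $2fn^{-3}$. Whatever the noise, step $i$ raises the cost by at most
$$C_{a_i}(1)\le n\theta_i\le nC_{s_i}(1)\le n\,OPT.$$
This case therefore adds at most $(2f/n)\,OPT$ to the expectation. ∎

**Observation 1.** Without privacy, ratio $6f$ is achievable for fixed costs.

*Proof.* Use weight $1$ until a set is first chosen, and weight $n$ afterwards. Only sets of weight $1$ can raise the cost, and each optimal set now contributes at most $2c_s$ to the first terms above. ∎

## 4 Lower Bounds for Private Announcements

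In this section $n$ is sufficiently large, and
$$m\ge fn,\qquad2\le f\le n^{1/100},\qquad n^{-1/100}\le\epsilon\le1.\tag{1}$$

### 4.1 Stars and detectors

In our hard games, each player has $f-1$ *leaves*, which are sets that nobody else can use. A *star* is a group of players who share one more set, its *center*. A player with only leaves is a *filler*. All sets in one list have the same fixed cost, so a greedy player picks the one with the largest announced count.

We label centers and leaves by a uniformly random injection into $[m]$. A lower bound on the average cost then holds for some labeling.

To serve a star, the mechanism must promote its center. But it learns about the center only when a member picks it. The next definition isolates this task.

**Definition 3.** A *detector* of length $T$ is a randomized algorithm that, at each step $t\le T$, outputs a bit $z_t$ and then reads a bit $\xi_t$. Let $D_\xi$ be the law of $z$ on input $\xi$, and let $Q=D_{\mathbf 0}$.

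- The detector is *private* if changing one input bit changes each $D_\xi(z)$ by a factor of at most $e^\epsilon$.
- Its *rate* is $\mathbb E_Q[\frac1T\sum_tz_t]$.
- To *run it on* $S\subseteq[T]$ is to feed it $\xi_t=z_t\mathbf 1[t\in S]$. We call $X=\sum_t\xi_t$ the number of *hits*.

**Observation 2.** For a private detector:

(a) If each $\xi_t$ is a function of $z_1,\dots,z_t$, then an output $z$ has probability at most $e^{\epsilon\sum_t\xi_t(z)}Q(z)$.

(b) Conditioned on the inputs and outputs of the first $t$ steps, the next $T'$ steps form a private detector.

*Proof.* In (a), the probability of $z$ is $D_{\xi(z)}(z)$, by the chain rule. In (b), the probability of the conditioning event does not depend on later inputs, so it cancels in the privacy ratio. ∎

**Lemma 4.** Fix an $\epsilon$-private mechanism and a star with center $s$. Fix $T$ positions in the order, each to be occupied by a filler or a member of this star, and fix who occupies all other positions before the last of them. No member of the star is among these other players. Let $z_t=1$ if $s$ is ranked above all the leaves of the player at the $t$-th position.

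There is a private detector, with $Q(z_t=1)=1/f$ for all $t$, such that placing members at the positions in $S$ amounts to running it on $S$. The hits are the members who pick $s$. This remains true if membership of $t$ in $S$ is decided from $z_1,\dots,z_{t-1}$.

*Proof.* The detector draws the labels and simulates the mechanism. At the $t$-th position it outputs $z_t$. It then reports the choice $s$ if $\xi_t=1$, and the top-ranked leaf otherwise. All other players act greedily.

This is an exact simulation. A member who does not pick $s$ acts just as a filler would, and either kind of player brings uniformly random unused leaf labels. For fixed labels, changing one $\xi_t$ changes one strategy, so the detector is private.

On input $\mathbf 0$, no earlier choice involves $s$ or the current leaves. These $f$ labels are exchangeable given the announcements, so $s$ is ranked first with probability $1/f$. ∎

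### 4.2 Adaptive order

**Theorem 3.** Under (1), every $\epsilon$-private mechanism has ratio $\Omega(f\log n/\epsilon)$ for fixed costs and adaptive order.

The adversary sends members only when the center is unlikely to win. To stop this, the mechanism must promote the center permanently, which reveals when the star began.

*Proof.* Take one star of $N=\lfloor f\ln n/(10\epsilon)\rfloor$ members, whose sets cost $1$. Add $n-N$ fillers, whose sets cost $1/n$. Then $OPT\le2$.

Apply Lemma 4 to the first $n-N$ positions, and cut them into $J=\Theta(\sqrt n)$ full blocks of length $B=\lceil\sqrt n\rceil$. Call a block *light* if its fraction of ones in $z$ is below $5/(4f)$. The events "the last light block is $j-1$" are disjoint. So we can fix $j\in\{2,\dots,J\}$ for which this event has $Q$-probability at most $1/(J-1)$.

Let $q_t=\Pr[z_t=1\mid z_1,\dots,z_{t-1}]$. From block $j$ on, the adversary sends a member whenever $q_t\le3/(2f)$ and one remains. At all other steps it sends a filler. Leftover players come last. Put $\kappa=7N/(4f)$, and consider three events.

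- $E_1$: block $j-1$ is light. By Markov's inequality, $\Pr[E_1]\ge1/5$.
- $E_2$: $X<\kappa$. The difference between $X$ and the sum of $q_t$ over members' steps has mean zero and variance at most $3N/(2f)$. By Chebyshev's inequality, $E_2$ fails with probability at most $24f/N=o(1)$.
- $E_3$: in every block, the averages of $z_t$ and $q_t$ differ by less than $1/(8f)$. By the Azuma–Hoeffding inequality, this fails with probability at most $2Je^{-B/(32f^2)}=o(1)$.

Suppose all three hold and some member is still unsent after step $n-N$. In each block from $j$ on, $q_t>3/(2f)$ at all but $N\le B/12$ steps. The average of $q_t$ there is at least $11/(8f)$, so the block is not light. Hence the last light block is $j-1$, and $X<\kappa$. By Observation 2(a), this has probability at most
$$e^{\epsilon\kappa}/(J-1)\le n^{7/40}/(J-1)=o(1).$$

So with probability at least $1/5-o(1)$, all members are sent and fewer than $\kappa\le7N/8$ of them pick the center. The others open at least $N/8$ leaves. ∎

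### 4.3 Fixed order

**Theorem 4.** Under (1), every $\epsilon$-private mechanism has ratio
$$\Omega\Big(\frac f\epsilon\Big(1+\frac{\log n}{\log^3f}\Big)\Big)$$
for fixed order. This holds even for games in which every set costs $1$.

The adversary can no longer wait for a good moment. Instead it scatters the members over many time scales, so that early hits cannot keep the center promoted until later members arrive. The following lemma is proved in Appendix B.

**Lemma 5.** Let $b=\lceil1/(50\epsilon)\rceil$, let $H\ge1$ be an integer with $N=2^Hb\ge f$, and let $\kappa=\lceil3N/(2f)\rceil$. There are an integer $T$ with
$$\log T\le\log b+O\big(\epsilon\kappa\log^3f+H\log(fH)\big)$$
and a random $N$-element set $S\subseteq[T]$ with the following property. Every private detector of length $T$ and rate $1/f$, run on $S$, has $\Pr[X\ge\kappa]\le5/6$.

*Proof of Theorem 4.* Our games may use fewer than $n$ players. The remaining players come last and have one common set as their only option, which adds at most $1$ to $OPT$. Let $c_0$ be a small constant, and let $c_1=8/c_0$.

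*Case 1: $\log n\le c_1\log^3f$.* It suffices to prove $\Omega(f/\epsilon)$, and $f\ge64$ because $n$ is large. Let $\kappa=\lceil1/\epsilon\rceil$, and put a star of $N=\lfloor f\kappa/16\rfloor\ge4\kappa$ members in the first $N$ positions.

Feeding zeros after the $\kappa$-th hit does not change $\Pr[X\ge\kappa]$. By Observation 2(a) and Markov's inequality, this probability is at most $e^{\epsilon\kappa}N/(f\kappa)\le e^2/16<1/2$. So the expected cost is at least $N/4$, while $OPT\le2$.

*Case 2: $\log n>c_1\log^3f$.* Let $N$ be the largest number of the form $2^Hb$ that is at most $c_0f\log n/(\epsilon\log^3f)$. Then $N\ge4f/\epsilon$, so Lemma 5 applies. We have $\epsilon\kappa\log^3f\le3c_0\log n$ and $H\log(fH)=o(\log n)$. For small enough $c_0$, it follows that $T\le\sqrt n$.

Fillers now cost $1$ each, so we interleave many stars to keep their share of $OPT$ small. Define
$$T'=(N+1)T,\qquad\mu=N\lceil3N\ln(2T')\rceil,\qquad K=\mu T.$$
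Create $T'$ consecutive *slots*, each with $\mu+\mu/N+1$ positions. The total number of positions is at most $K(N+5)\le n$.

Each of $K$ stars independently draws $S$ from Lemma 5 and shifts it by a uniform integer in $\{0,\dots,NT-1\}$. It sends one member to each of the resulting slots. Members in the same slot take distinct uniformly random positions, and fillers take the rest. If a slot overflows, we discard the outcome and count its cost as zero. Otherwise there are at most $5K$ fillers, so $OPT\le7K$.

Consider one star. Each other star uses a given slot with probability at most $1/T$. By a Chernoff bound, the other stars leave a free position in every slot with probability at least
$$1-T'e^{-\mu/(3N^2)}\ge1/2.$$
Condition on a placement of the other stars for which this holds. Condition also on our star's shift, and on a uniformly random free position in each slot, which our star will use if it visits that slot. Its set $S$ is independent of all this.

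By Lemmas 4 and 5, with probability at least $1/6$, fewer than $3N/(2f)\le3N/4$ of its members pick the center. The others open at least $N/4$ leaves. Summing over the stars, the expected cost is at least $KN/48$. Hence some game in the support has ratio at least $N/336$. ∎

## 5 Discussion and Open Problems

The two kinds of noise in ZipfSum have separate roles. The multipliers bring the ratio down from $n$ to order $f$. The Laplace noise provides privacy, and for constant $f$ the factor $\log n/\epsilon$ that it costs is unavoidable.

We have not closed the gap of $\log^3f$ for fixed order, and our privacy lower bounds do not cover $(\epsilon,\delta)$-privacy with $\delta>0$. They also use many sets, so better ratios may be possible when $f$ is large and $m$ is small.

Our guarantee is in expectation, and it assumes that players take the announced counts at face value. It would be interesting to know what survives when players discount the exaggeration, or when they choose bundles of sets, such as paths in a network.

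## A Analysis of the Private Counter

We use the guarantee of AboveThreshold [8, Theorem 3.23]. This algorithm adds $\mathsf{Lap}(2/\epsilon')$ noise to a threshold, adds fresh $\mathsf{Lap}(4/\epsilon')$ noise to each query in a sequence of sensitivity-one queries, and halts at the first noisy query that reaches the noisy threshold. Its sequence of answers is $\epsilon'$-differentially private.

*Proof of Lemma 1.* Condition on the $U_{i,r}$, and fix a complete history of flags. Together these determine all announcements. Two strategy profiles that differ in one strategy therefore produce choice sequences that differ in at most one step.

The flags of each set divide time into epochs. The probability of the flag history is a product, over sets and epochs, of the probability that AboveThreshold with $\epsilon'=\epsilon/2$ gives the recorded answers. The differing choice affects at most two sets, and one epoch of each, where it changes each query by at most $1$. So the product changes by a factor of at most $e^\epsilon$. ∎

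*Proof of Lemma 2.* A set uses at most $2n$ Laplace variables. Each exceeds $\Delta$ in absolute value with probability at most $e^{-\epsilon\Delta/8}\le n^{-5}$.

For a good set, a flag requires at least $\Delta$ choices in the current epoch, and $5\Delta$ choices force one. Thus $\Delta F_r\le x_{i,r}<5\Delta(F_r+1)$ at the start of step $i$. In particular $1+\Delta F_r\le n$, and both bounds follow. ∎

## B Scattered Arrivals

We first show that a little information about when something happened cannot have a large effect at many time scales at once. Information is measured in nats.

A *random split* of $\{0,\dots,2^R-1\}$ is a pair $(u,v)$ drawn as follows. Choose $\ell$ uniformly from $\{1,\dots,R\}$, and then a uniformly random dyadic interval $I$ of length $2^\ell$. Let $u$ be uniform in the left half of $I$, and let $v$ be the last point of that half.

**Lemma 6.** Let $Q,P_0,\dots,P_{2^R-1}$ be laws of $z$ with $2^{-R}\sum_u\mathrm{KL}(P_u\|Q)\le\eta$. Let $g_v(z)\in[0,1]$ satisfy $\mathbb E_{P_u}g_v=\mathbb E_Qg_v$ whenever $u>v$. Let $p$ and $q$ be the averages of $\mathbb E_{P_u}g_v$ and $\mathbb E_Qg_v$ over a random split. Then
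$$|p-q|\le2\sqrt{(p+q)\eta/R}.$$

*Proof.* Let $u'$ be uniform on $\{0,\dots,2^R-1\}$, and draw $z\sim P_{u'}$. The mutual information between $u'$ and $z$ is at most $\eta$.

For a dyadic interval $I$, condition on $u'\in I$, and let $\iota_I$ be the information that $z$ gives about which half of $I$ contains $u'$. By the chain rule over the bits of $u'$, the interval of a random split satisfies $\mathbb E\iota_I\le\eta/R$.

Given $I$, toss a coin with bias $g_v(z)$. Let $p_I$ and $q_I$ be its probabilities of heads when $u'$ is in the left and right half. By hypothesis, $q_I=\mathbb E_Qg_v$. The information in the coin is a sum of nonnegative terms for heads and tails. Keeping the first term, data processing and Pinsker's inequality give
$$\iota_I\ge\frac12\Big(p_I\ln\frac{2p_I}{p_I+q_I}+q_I\ln\frac{2q_I}{p_I+q_I}\Big)\ge\frac{(p_I-q_I)^2}{4(p_I+q_I)}.$$
Average $|p_I-q_I|\le2\sqrt{(p_I+q_I)\iota_I}$ over $I$ and apply Cauchy–Schwarz. ∎

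*Proof of Lemma 5.* For $1\le h\le H$, define
$$k_h=\min\{\kappa,2^{h-1}b\},\qquad\Gamma=\sum_h(\epsilon k_h)^{1/3},\qquad R_h=\lceil1600\,\Gamma^2(\epsilon k_h)^{1/3}\rceil,\qquad\lambda_h=\frac{\epsilon k_h}{R_h}.$$
Then $\sum_h\sqrt{\lambda_h}\le1/40$. Let $B=(10fH)^2$, and set
$$G_0=e^{1/50},\qquad G_h=G_{h-1}\Big(1+\frac1{50H}\Big)\big(1+2\sqrt{\lambda_h}\big).$$
Thus $G_H\le e^{0.09}<1.1$.

We construct random sets $S_h\subseteq[T_h]$ of size $2^hb$ such that every private detector of length $T_h$, with any rate $\nu$, satisfies
$$\mathbb E\min\{X,\kappa\}\le G_h\,2^hb\,\big(\nu+h/\sqrt B\big)\tag{2}$$
when run on $S_h$. For $h=H$ and $\nu=1/f$, the right side is at most $1.21N/f$. Markov's inequality then gives $\Pr[X\ge\kappa]\le1.21/1.5<5/6$.

**Base case.** Take $T_0=b$ and $S_0=[b]$. The outputs depend only on the first $b-1$ inputs. By Observation 2(a), $\mathbb EX\le e^{\epsilon(b-1)}b\nu\le G_0b\nu$.

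**Construction of $S_h$.** Abbreviate
$$R=R_h,\quad k=k_h,\quad\lambda=\lambda_h,\quad W=G_{h-1}2^{h-1}b,\quad\tau=(h-1)/\sqrt B.$$
A *window* consists of $T_{h-1}$ consecutive steps, and a *block* of $B$ consecutive windows. Let $[T_h]$ consist of $(50H+1)2^{R+1}$ blocks.

Draw $\sigma$ uniformly from $\{1,\dots,50H\cdot2^{R+1}\}$, and independently draw a random split $(u,v)$. Put one copy of $S_{h-1}$ in a uniformly random window of block $\sigma+2u$. Put an independent copy in a uniformly random window of the later block $\sigma+2v+1$. Their union is $S_h$.

Let $d_j(z)$ be the fraction of ones in block $j$, and define
$$\Lambda=\Big(1+\frac1{50H}\Big)W(\nu+\tau).$$
Suppose the block index $j$ equals $\sigma$ plus an independent offset in $\{0,\dots,2^{R+1}-1\}$. Then each value of $j$ has probability at most $1+1/(50H)$ times its uniform probability. Consequently,
$$\mathbb E_j\big[W(\mathbb E_Qd_j+\tau)\big]\le\Lambda.\tag{3}$$

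We modify the run so that the first copy feeds only zeros after its $\kappa$-th hit. This leaves the law of $\min\{X,\kappa\}$ unchanged. Let $X_1\le\kappa$ and $X_2$ be the hits of the two copies in the modified run, so that
$$\min\{X,\kappa\}\le X_1+\min\{X_2,\kappa\}.$$

**The first copy.** Let $P^j$ be the law of $z$ when only the first copy is present, in block $j$. Condition on the outputs before its window, apply Observation 2(b) and the induction hypothesis, and average. This gives
$$\mathbb E[X_1\mid j]\le W(\mathbb E_Qd_j+\tau).$$
By (3), $\mathbb EX_1\le\Lambda$. Observation 2(a) and convexity of KL divergence also give
$$\mathrm{KL}(P^j\|Q)\le\epsilon W(\mathbb E_Qd_j+\tau).\tag{4}$$

**The second copy.** Fix its block $j'$, and the block $j<j'$ of the first copy. For each window $\omega$ of block $j'$, let $\nu_\omega$ be the expected fraction of ones in $\omega$ under $P^j$, given the first copy and all outputs before $\omega$. This is the rate of the conditional detector on $\omega$.

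If the second copy is placed in $\omega$, the conditional expectation of $\min\{X_2,\kappa\}$ is at most $\min\{k,W(\nu_\omega+\tau)\}$, by induction. Let $\bar\nu$ be the average of the $\nu_\omega$. The difference $d_{j'}-\bar\nu$ is an average of $B$ martingale differences in $[-1,1]$, so $\mathbb E|d_{j'}-\bar\nu|\le1/\sqrt B$. Define
$$g^{j'}(z)=\min\{1,\ W(d_{j'}(z)+\tau)/k\}.$$
By concavity,
$$\mathbb E[\min\{X_2,\kappa\}\mid j,j']\le\mathbb E\min\{k,W(\bar\nu+\tau)\}\le k\,\mathbb E_{P^j}g^{j'}+W/\sqrt B.\tag{5}$$

**The influence of the first copy on the second.** For each $\sigma$, apply Lemma 6 with $P_u=P^{\sigma+2u}$ and $g_v=g^{\sigma+2v+1}$. Its hypothesis holds because, when $u>v$, the first copy arrives after the block that $g_v$ examines.

Now average over $\sigma$, using Cauchy–Schwarz. Let $p$ and $q$ be the resulting averages of $\mathbb E_{P_u}g_v$ and $\mathbb E_Qg_v$. By (3), $kq\le\Lambda$. By (3) and (4), the average divergence is at most $\epsilon\Lambda$. Hence
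$$kp\le\Lambda+2\sqrt{(kp+\Lambda)\lambda\Lambda}.$$
Since $\lambda\le1/4$, this forces $kp\le3\Lambda$. Substituting back gives $kp\le(1+4\sqrt\lambda)\Lambda$. Together with (5),
$$\mathbb E\min\{X,\kappa\}\le2\Lambda\big(1+2\sqrt\lambda\big)+W/\sqrt B\le G_h2^hb\,\big(\nu+h/\sqrt B\big),$$
which proves (2).

**The length.** We have $T=T_H=b\prod_hB(50H+1)2^{R_h+1}$. Since $\kappa\ge N/f$, at most $\log f$ levels have $k_h=\kappa$. The remaining $k_h$ form a geometric sequence below $\kappa$. Therefore $\Gamma\le(5+\log f)(\epsilon\kappa)^{1/3}$, and
$$\sum_hR_h\le1600\,\Gamma^3+H=O(\epsilon\kappa\log^3f+H).$$
The stated bound on $\log T$ follows. ∎
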